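# The price of auto-tuning distributed nonparametric regression in one sweep of a network of unknown size

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the accuracy that a network loses when it must tune a nonparametric regression algorithm without knowing its number $S$ of sensors. The sensors are anonymous and aggregate their data in one sweep along an arbitrary tree, with messages of $S^{\alpha+o(1)}$ bits. The noise is Gaussian, and the kernel is Hölder continuous with bounded eigenfunctions and eigenvalues of order $e^{-2s}$ in the index $e$, where $s>1/2$. For $1/(2s+1)\le\alpha<1$, sensors that know $S$ attain the centralized risk $S^{-2s/(2s+1)}$. We prove that without this knowledge the optimal risk is $S^{-2\alpha s/(2\alpha s+1)+o(1)}$, as if the smoothness $s$ were multiplied by $\alpha$. A self-tuning algorithm attains this rate, and the lower bound allows arbitrary nonlinear encoders and shared randomness. For $1/(2s)\le\alpha<1$ we also find the optimal rate when $S$ is known to lie in a given interval.

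**Index Terms**—distributed regression, self-tuning networks, unknown network size, mergeable summaries, minimax lower bounds

## I. INTRODUCTION

A sensor network that configures itself should run the same program whether it has a hundred nodes or a million. Nonparametric regression makes this hard. The right resolution for the estimate grows with the total number $S$ of measurements, and no single sensor observes this number.

Varagnolo, Pillonetto and Schenato [1] studied this difficulty for a distributed kernel estimator, in which $S$ governs both the regularization and the number $E$ of eigenfunctions. They distinguished two remedies: estimating $S$, or bypassing it. They pursued the second, assuming only that $S\in[S_{\min},S_{\max}]$.

We ask what bypassing $S$ must cost. A network that communicates repeatedly can simply count itself first. The question therefore concerns networks that compress their data before any global information comes back, and we study those that aggregate once, from the leaves of a tree to its root.

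*Literature review:* the estimator in [1] comes from [2]. It is tuned by unbiased risk estimation in [3], where $S$ is known. Estimating $S$ is the subject of [4].

Minimax rates under bit constraints, and the cost of adapting to unknown smoothness, are studied in [5]–[8] for a known number of machines that talk directly to a center. The closest result is that of Yuan, Guo and Huang [8], which covers all local sample sizes. Applied to a cut of our tree it gives a lower bound, but a polynomially weaker one than ours (Sec. VI). Losses that accumulate over several hops appear in [9], [10], for the computation of prescribed functions on a known network.

Our model contains the fully mergeable summaries of Agarwal et al. [11]. When data arrive one at a time and nothing is merged, a growing basis attains the centralized rate with little memory [12].

*Statement of contributions:* under Assumption 1 below, we find the optimal exponent of the risk for every sublinear message exponent $\alpha\ge1/(2s+1)$. In particular, no single sweep of unknown size attains the centralized rate with messages of $S^{1-\eta}$ bits, for any $\eta>0$. About $S^{1/(2s+1)}$ bits suffice when $S$ is known. For $\alpha\ge1/(2s)$ we also determine how much the interval $[S_{\min},S_{\max}]$ helps. The main work is the lower bound, which follows the loss of information through many levels of the tree. It does not apply to iterated consensus.

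*Organization of the manuscript:* Sec. II gives the measurement model, and Secs. III and IV the centralized and distributed settings. Sec. V presents the tuning procedure and the optimality theorems. Sec. VI evaluates the exponents in an example, and Sec. VII lists what remains open. All proofs are in the appendix.

## II. REGRESSION FRAMEWORK

Let $\mathcal X\subset\mathbb R^d$ be compact. Sensor $i$ observes $x_i$ and

$$y_i=f(x_i)+\nu_i,\qquad i=1,\dots,S. \tag{1}$$

The $x_i$ have a known law $\mu$, the $\nu_i$ are standard Gaussian, and all these variables are independent. The sensors are given integers $S_{\min}\le S\le S_{\max}$. Complete ignorance corresponds to $S_{\min}=1$ and $S_{\max}=\infty$.

We use the following notation:

- $|\cdot|$ is the Euclidean norm, $\|\cdot\|_p$ an $L^p$ norm, and $I(\cdot\,;\cdot)$ mutual information in nats.
- $c$ and $C$ are positive constants that may change from line to line.
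- A random vector $U$ is *$w$-subgaussian* if $\mathbb E\exp\langle v,U\rangle\le\exp(w|v|^2/2)$ for all $v$. Such a vector is centered.

## III. CENTRALIZED REGRESSION

Let $K$ be a Mercer kernel with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenfunctions $\phi_e$, orthonormal in $L^2(\mu)$. The letter $e$ always denotes an index.

**Assumption 1** $K$ is Hölder continuous, $\sup_{e,x}|\phi_e(x)|\le\kappa<\infty$, and $c\,e^{-2s}\le\lambda_e\le C\,e^{-2s}$ for some $s>1/2$.

The unknown function lies in the unit ball of the reproducing kernel Hilbert space,

$$\mathcal B=\Big\{\textstyle\sum_e b_e\phi_e:\ \sum_e b_e^2/\lambda_e\le1\Big\}.$$

Functions in $\mathcal B$ are uniformly bounded. With all the data in one place, the minimax value of $\mathbb E\|\hat f-f\|_2^2$ over $\mathcal B$ has the classical order (see, e.g., [13])

$$S^{-2s/(2s+1)}. \tag{2}$$

## IV. DISTRIBUTED REGRESSION

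### A. Single-sweep protocols

**Definition 2** In a *single-sweep protocol* the sensors form a rooted tree. Each sensor other than the root waits for its children and then sends one binary string to its parent. This string is an arbitrary measurable function of:

- the sensor's measurement and the ordered list of strings it received;
- private coins and a random seed shared by the network;
- the bounds $S_{\min}$ and $S_{\max}$.

All sensors use the same function. From the same kinds of input the root computes $\hat f$. The risk $R(S)$ is the supremum of $\mathbb E\|\hat f-f\|_2^2$ over $f\in\mathcal B$ and over trees with $S$ sensors.

Sensors may draw random identifiers and count their descendants. They do not know what lies above them.

**Definition 3** A protocol has *length exponent* $\alpha$ if, for all $p\ge1$ and $\eta>0$, the length of every message satisfies

$$\|\mathrm{length}\|_p\le C_{p,\eta}\,S^{\alpha+\eta}.$$

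The bound must hold uniformly over $S_{\min}\le S\le S_{\max}$, over trees with $S$ sensors, and over $f\in\mathcal B$.

A deterministic limit of $S^\alpha$ times a power of $\log(2S)$ bits is a special case.

### B. Networks of known size

Given a dimension $E$ and a guess $S_g$ of the size, the estimator of [1], [2] with unit regularization parameter has coefficients

$$\hat b_e=\frac{\lambda_e}{\lambda_e+1/S_g}\,\bar z_e,\qquad e\le E, \tag{3}$$

where $\bar z_e$ is the average of the products $y_i\phi_e(x_i)$. If $S$ is known, the sensors take $S_g=S$ and $E\approx S^{1/(2s+1)}$, and add their vectors along the tree. This attains (2) with length exponent $1/(2s+1)$, as a special case of Prop. 4 below.

## V. AUTOTUNING PROCEDURES

### A. Calibration of the number of eigenfunctions and of the regularization

Algorithm 1 runs all dyadic values of $E$ in parallel and gives the larger ones fewer measurements. Subsampling at geometrically decreasing rates is a standard device for data streams [14]. Here the rates are chosen so that a subtree holds about $E$ records for resolution $E$ just when it can afford to send $E$ numbers.

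---

**Algorithm 1** Calibration of $E$ and $S_g$ in one sweep

**Off-line work:** fix $\alpha\in(0,1)$ and a large constant $c_0$ depending on $K$. For $k\ge0$ let $E_k=2^k$. Let $p_k=1$ if $E_k\le S_{\min}^\alpha$, and $p_k=E_k^{1-1/\alpha}$ otherwise.

**On-line and distributed work:**

1. (local step) Each sensor joins each resolution $k$ independently with probability $p_k$. If it joins, it forms a record $(\tilde x,\tilde y)$. Here $\tilde x$ is the nearest point to $x_i$ in an $E_k^{-c_0}$-net of $\mathcal X$, and $\tilde y$ is $y_i$ clipped to $[-E_k,E_k]$ and rounded to a multiple of $E_k^{-c_0}$. The record determines the vector $z=(\tilde y\,\phi_e(\tilde x))_{e\le E_k}$, rounded to the same grid.
2. (distributed step) For each nonempty resolution, a sensor sends $k$ and the number $N_k$ of records in its subtree. If $N_k\le E_k$ it also sends the records. Otherwise it sends the sum of their vectors $z$.
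3. (local step) The root selects the largest $k$ with $N_k\ge E_k^{2s+1}$. It returns (3) with $E=E_k$, $S_g=N_k$, and $\bar z$ the average of the vectors at that resolution.

---

Define

$$R^*(S)=\max\Big\{S^{-\frac{2s}{2s+1}},\ \min\big\{S_{\min}^{-2\alpha s},\ S^{-\frac{2\alpha s}{2\alpha s+1}}\big\}\Big\}. \tag{4}$$

**Proposition 4** Under Assumption 1, for every $\alpha\in(0,1)$, Algorithm 1 satisfies $R(S)\le CR^*(S)$ and $\|\mathrm{length}\|_p\le C_pS^\alpha\log(2S)$ for all $p\ge1$.

### B. Optimality of the calibration

**Theorem 5** Let Assumption 1 hold, let $S_{\min}=1$, and let $1/(2s+1)\le\alpha<1$. For every single-sweep protocol with length exponent $\alpha$ and every $\eta>0$, there is $c>0$ such that

$$R(S)\ge c\,S^{-\frac{2\alpha s}{2\alpha s+1}-\eta}\qquad\text{for all }S\le S_{\max}. \tag{5}$$

This holds already on trees in which every sensor has at most two children.

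By Prop. 4 the exponent in (5) is exact. The theorem has the following consequences:

- The centralized rate is impossible for every $\alpha<1$. Attaining it takes essentially as many bits as forwarding the raw data.
- A preliminary count and broadcast of $S$, which costs $O(\log S)$ bits per link, improves the risk by a power of $S$.
- The same exponent is optimal among fully mergeable summaries that occupy $n^{\alpha+o(1)}$ bits on $n$ measurements. Every such summary defines a single-sweep protocol, and Algorithm 1 is mergeable.

**Theorem 6** Let Assumption 1 hold and let $1/(2s)\le\alpha<1$. For every single-sweep protocol with length exponent $\alpha$ and every $\eta>0$, there is $c>0$ such that $R(S)\ge c\,S^{-\eta}R^*(S)$ whenever $S_{\min}\le S\le S_{\max}$.

In this range of $\alpha$ the optimal risk therefore has three regimes:

- It follows the centralized rate up to $S=S_{\min}^{\alpha(2s+1)}$.
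- It stays at $S_{\min}^{-2\alpha s}$ from there up to $S=S_{\min}^{2\alpha s+1}$, so the additional sensors bring no polynomial gain.
- Beyond that point it follows the rate of a network that knows nothing about its size.

The bound $S_{\max}$ has no effect on the exponents.

### C. Accumulation of the losses

As in Barnes, Han and Özgür [15], we describe a message by its score vector. The score of an outgoing message is the conditional mean of the sum of the incoming scores. If that sum is $w$-subgaussian, an $m$-bit message has Fisher information of trace $O(wm)$.

Adding $J$ scores can multiply $w$ by $J$. This does happen for the coefficients that every sensor transmits. However, anonymous subtrees of the same shape favor the same directions, and short messages can favor only a few. In the remaining directions the covariance of the score is much smaller than $w$. The next inequality shows that $w$ then hardly grows.

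**Proposition 7** Let $D\ge3$ and $J\le D$. Let $U_1,\dots,U_J$ be independent $1$-subgaussian vectors in $\mathbb R^D$ with $\operatorname{Cov}U_j\preceq\mathrm{Id}/(4J^2)$. For every seminorm,

$$\mathbb E\Big\|\sum_jU_j\Big\|\le\exp\big(C\sqrt{\log D}\big)\,\mathbb E\|G\|,$$

where $G$ is standard Gaussian and $C$ is absolute.

Talagrand's comparison theorem [16], [17] gives the factor $C\sqrt J$ without any covariance hypothesis. That factor is the growth we must exclude, so we prove Prop. 7 in the appendix.

Applying it level by level shows that, as long as $n^\alpha\ll E$, a subtree of $n$ sensors is worth only about $n^\alpha$ measurements in a constant fraction of the first $E$ directions. At $n\approx E^{1/\alpha}$ the surviving fraction of the data is $E^{1-1/\alpha}$, which is the sampling rate of Algorithm 1.

## VI. NUMERICAL EXAMPLES

The kernel $K(x,x')=\min(x,x')$ with uniform $\mu$ on $[0,1]$ satisfies Assumption 1 with $s=1$. The table gives the exponent $r$ in the risk $S^{-r}$, evaluated from the formulas.

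| $\alpha$ | $S$ known | bound from one cut | $S$ unknown (exact) |
|---|---|---|---|
| 1/3 | 2/3 | 6/11 | 2/5 |
| 1/2 | 2/3 | 4/7 | 1/2 |
| 3/4 | 2/3 | 8/13 | 3/5 |

The third column comes from the Sobolev rates of [8], with $S/n$ machines holding $n$ measurements and sending $n^\alpha S^{o(1)}$ bits each. The least favorable $n$ gives $r=2s/(2s+2-\alpha)$. The exact exponent is $2s/(2s+1/\alpha)$, which is smaller for every $\alpha<1$.

For $\alpha=1/2$, Theorem 6 gives the risk $S^{-2/3}$ up to $S=S_{\min}^{3/2}$, then $1/S_{\min}$ up to $S=S_{\min}^2$, and $S^{-1/2}$ afterwards.

## VII. CONCLUSIONS

In a single sweep of anonymous sensors, the two remedies of [1] differ by a power of $S$. Under Assumption 1 and for $1/(2s+1)\le\alpha<1$, bypassing the network size replaces the smoothness $s$ by $\alpha s$.

Our lower bounds leave a factor $S^{o(1)}$ undetermined. We have not proved sharp bounds for $\alpha<1/(2s+1)$, or for a general $S_{\min}$ when $\alpha<1/(2s)$. Kernels with exponentially decaying eigenvalues, and sensors that know their position in the tree, require a separate analysis.

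## APPENDIX

Auxiliary symbols are local to each proof.

### A. Proof of Prop. 4

*Lengths.* Resolution $k$ occupies at most $C\min(N_k,E_k)(k+\log 2S)$ bits. The resolutions with $E_k\le S^\alpha$ therefore use $CS^\alpha\log 2S$ bits in total. For the others, $N_k$ is binomial with mean at most

$$Sp_k=S^\alpha(S^\alpha/E_k)^{1/\alpha-1},$$

and $\|N_k\|_p\le C_p\big(Sp_k+(Sp_k)^{1/p}\big)$. These bounds decrease geometrically in $k$, and summing them gives the claim.

*Risk.* The eigenvalue equation gives

$$|\phi_e(x)-\phi_e(x')|\le\lambda_e^{-1}\sup_{x''}|K(x,x'')-K(x',x'')|.$$

Also, $y_i$ has bounded moments of every order. For large $c_0$, each entry $z_e$ thus has variance at most $C$ and bias at most $CE_k^{-s-1}$ as an estimate of $b_e$. The shrinkage in (3) adds a squared bias of at most $1/N_k$, and truncation adds at most $\lambda_{E_k}$.

The selected resolution depends only on the coins. It exists because $N_0=S\ge1$. Given the coins, the risk is at most $C(E_k/N_k+E_k^{-2s})\le CE_k^{-2s}$.

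For $S\ge2$, let $k^*$ be the largest $k$ with $Sp_k\ge2E_k^{2s+1}$. By Chernoff's bound the root selects $k\ge k^*$, except with probability $\exp(-E_{k^*}^{2s+1}/4)$. Hence $R(S)\le CE_{k^*}^{-2s}$. Finally,

$$E_{k^*}\ge c\max\big\{\min(S^{1/(2s+1)},S_{\min}^\alpha),\ S^{\alpha/(2\alpha s+1)}\big\},$$

which gives (4). ∎

### B. Proof of Prop. 7

Put $\Lambda=\log D$. Call a symmetric matrix $H$ a *contraction* if $0\preceq H\preceq\mathrm{Id}$. We use two standard facts.

First, the matrix Chernoff inequality [18, Thm. 1.1] provides $\tau=C\Lambda\ge1$ such that independent random contractions satisfy

$$\sum_i\mathbb EH_i\preceq\mathrm{Id}\quad\Longrightarrow\quad\mathbb P\Big(\Big\|\sum_iH_i\Big\|_{\rm op}>\tau\Big)\le D^{-10}. \tag{6}$$

Second, let $U$ be $1$-subgaussian. For a fixed orthogonal projector $P$,

$$\mathbb E\exp(|PU|^2/4)=\mathbb E\exp(\langle PG,U\rangle/\sqrt2)\le2^{\operatorname{rank}(P)/2}.$$

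For a random projector, the Donsker–Varadhan inequality then gives

$$\mathbb E|PU|^2\le4I(U;P)+2\,\mathbb E\operatorname{rank}P. \tag{7}$$

**Lemma 8** Let $U$ be $1$-subgaussian, $H$ a random contraction, $\bar H=\mathbb E[H\mid U]$, and $\varepsilon\in[1/D,1]$. Let $\Pi$ be the spectral projector of $\bar H$ for the eigenvalues above $\varepsilon$. Then

$$\mathbb E\,U^THU\le C\Lambda^3\big(I(U;H)+\mathbb E\operatorname{tr}(\bar H\Pi)+\varepsilon\,\mathbb E|U|^2+D^{-9}\big).$$

*Proof.* Let $x=\mathbb E\,U^THU=\mathbb E\,U^T\bar HU$ and $B=256\Lambda\tau$. We may assume $x>4B\varepsilon\,\mathbb E|U|^2$. The eigenvalues of $\bar H$ above $2B\varepsilon$ then account for at least $x/2$.

Cover them by at most $2\Lambda$ intervals $(h,2h]$ with $2B\varepsilon\le h<1$. For one of these, the projection $A$ of $U$ on the corresponding spectral subspace satisfies

$$x\le8\Lambda ha,\qquad a:=\mathbb E|A|^2. \tag{8}$$

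Let $n=\lceil B/h\rceil$, so that $n\le2B/h$ and $n\varepsilon\le1$. Given $U$, draw $n$ independent copies of $H$ from its conditional law, and let $Q$ be their sum. Let $P$ be the spectral projector of $Q$ for the eigenvalues above $4\tau$. Conditional independence gives $I(U;P)\le nI(U;H)$.

To bound the rank of $P$, note that $Q\preceq2\Pi Q\Pi+2\Pi^\perp Q\Pi^\perp$. By (6), applied given $U$, we have $\|\Pi^\perp Q\Pi^\perp\|_{\rm op}\le\tau$ except with probability $D^{-10}$. On that event, $\operatorname{rank}P$ is at most the number of eigenvalues of $\Pi Q\Pi$ above $\tau$. Thus

$$\mathbb E\operatorname{rank}P\le n\,\mathbb E\operatorname{tr}(\bar H\Pi)+D^{-9}.$$

Next we show that $\mathbb E|PU|^2\ge a/8$. Put $z=(n\bar H)^{-1}A$, with the inverse taken on the spectral subspace above. Then $|z|\le|A|/B$ and $\mathbb E[Qz\mid U]=A$. Since $H^2\preceq H$,

$$\mathbb E\big[|Qz|^2\mid U\big]\le|A|^2+nz^T\bar Hz\le2|A|^2.$$

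Moreover $\mathbb E\,U^TQU=nx\le16B\Lambda a$. By Cauchy–Schwarz,

$$\begin{aligned}
a=\mathbb E\langle U,Qz\rangle&=\mathbb E\langle PU,Qz\rangle+\mathbb E\langle Q^{1/2}U,Q^{1/2}P^\perp z\rangle\\
&\le\big(2a\,\mathbb E|PU|^2\big)^{1/2}+\big(16B\Lambda a\cdot4\tau a/B^2\big)^{1/2}.
\end{aligned}$$

The last term equals $a/2$, so $a\le8\,\mathbb E|PU|^2$. Combining this with (7), (8) and $hn\le2B$ proves the lemma. ∎

**Lemma 9** Let the $U_j$ be as in Prop. 7, and let $b\ge1$. If a random contraction satisfies $\mathbb E\operatorname{tr}H+I(U_1,\dots,U_J;H)\le b$, then

$$\sum_j\mathbb E\,U_j^THU_j\le C\Lambda^6b.$$

*Proof.* Let $m=\sum_j\mathbb E|U_j|^2\le D$. The claim is trivial if $m\le b$. Otherwise set $\varepsilon=b/m$, and let $F$ be the spectral projector of $\mathbb EH$ for the eigenvalues above $\varepsilon/J$. Its rank is at most $Jm$, so the covariance hypothesis gives

$$\sum_j\mathbb E|FU_j|^2\le m/4. \tag{9}$$

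Apply Lemma 8 to each $U_j$ and to $H'=F^\perp HF^\perp$. The resulting projectors $\Pi_j$ are independent, because $\Pi_j$ is a function of $U_j$. They satisfy $\Pi_j\preceq\mathbb E[H'\mid U_j]/\varepsilon$, and hence $\sum_j\mathbb E\Pi_j\preceq\mathrm{Id}$. By (6), the trace terms add up to

$$\mathbb E\operatorname{tr}\Big(H'\sum_j\Pi_j\Big)\le\tau b+JD^{-9}.$$

Independence also gives $\sum_jI(U_j;H')\le b$. Therefore

$$\sum_j\mathbb E|H^{1/2}F^\perp U_j|^2\le C\Lambda^4b.$$

The vectors $FU_j$ satisfy the hypotheses of the lemma, so we repeat the argument with them. By (9) we reach the trivial case after $C\Lambda$ steps. Minkowski's inequality completes the proof. ∎

*Proof of Prop. 7.* Write $\|y\|=\max_{v\in\mathcal C}\langle y,v\rangle$ with $\mathcal C$ compact, convex and symmetric. Rescale so that $\max_{v\in\mathcal C}|v|=1$. Then $\omega:=\mathbb E\|G\|\ge1/2$.

Let $Y=\sum_jg_jU_j$, with independent standard Gaussian multipliers $g_j$. Symmetrization gives $\mathbb E\|\sum_jU_j\|\le\sqrt{2\pi}\,\mathbb E\|Y\|$. Define

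$$\psi(t)=\mathbb E\max_{v\in\mathcal C}\big(\langle Y,v\rangle-t|v|^2/2\big).$$

Then $\mathbb E\|Y\|\le\psi(1)+1/2$ and $\psi(t)\le D/t$.

Let $\Phi$ be the Euclidean projection onto $\mathcal C$. Its Jacobian exists almost everywhere and is a contraction, and

$$|\Phi(y)-\Phi(y')|^2\le\langle\Phi(y)-\Phi(y'),y-y'\rangle. \tag{10}$$

Fix $t\ge1$, take $G$ independent of everything else, and set

$$V=\Phi(Y/t),\qquad Z=\Phi(V+G/t),\qquad H=\nabla\Phi(V+G/t).$$

Since $V$ is the maximizer in the definition of $\psi(t)$, we have $\psi(t)\le X:=\mathbb E\langle Y,V\rangle$. Inequality (10) and Gaussian integration by parts give, respectively,

$$\mathbb E|Z-V|^2\le\mathbb E\langle Z,G\rangle/t\le\omega/t,\qquad\mathbb E\operatorname{tr}H=t\,\mathbb E\langle Z,G\rangle\le t\omega. \tag{11}$$

The first argument works at every noise level. The minimum mean square error for estimating $V$ from $\sqrt uV+G$ is thus at most $\omega/\sqrt u$. The I-MMSE identity [19] yields

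$$I(V;tV+G)=\tfrac12\int_0^{t^2}\mathrm{mmse}(u)\,du\le t\omega.$$

By data processing, Lemma 9 applies with $b=2t\omega$. It gives $\sum_j\mathbb E|HU_j|^2\le C\Lambda^6t\omega$.

Write $\partial_j$ for $\partial/\partial g_j$. Integration by parts in the $g_j$, together with (10), gives

$$X=\sum_j\mathbb E\langle U_j,\partial_jV\rangle\ge t\sum_j\mathbb E|\partial_jV|^2.$$

Since $\partial_jZ=H\partial_jV$, it also gives

$$\mathbb E\langle Y,Z\rangle=\sum_j\mathbb E\langle HU_j,\partial_jV\rangle\le(C\Lambda^6\omega X)^{1/2}\le X/2+C\Lambda^6\omega.$$

Let $\Gamma=\exp\sqrt\Lambda$. Because $(V-Z)/2\in\mathcal C$, (11) implies

$$\mathbb E\langle Y,V-Z\rangle\le2\psi(\Gamma t)+\Gamma\omega/4.$$

Adding the last two inequalities, we obtain

$$\psi(t)\le4\psi(\Gamma t)+C(\Lambda^6+\Gamma)\,\omega.$$

Iterate this $\lceil\sqrt\Lambda\rceil$ times from $t=1$. At the end $t\ge D$, so $\psi(t)\le1\le2\omega$. Hence $\psi(1)\le\exp(C\sqrt\Lambda)\,\omega$. ∎

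### C. Subgaussianity after a merge

**Lemma 10** In the setting of Prop. 7, let $T=\sum_jU_j$, let $M$ be any random variable with finitely many values, and let $\bar T=\mathbb E[T\mid M]$. For each $a>0$ there is a set $\mathcal G$ of values of $M$ such that the centered version $U'$ of $\bar T\,\mathbf 1\{M\in\mathcal G\}$ is $\exp(C_a\sqrt{\log D})$-subgaussian and

$$\mathbb E|U'-\bar T|^2\le CD^{-a}.$$

*Proof.* Take at most $\exp(b)$ unit vectors $v$, with $b\ge1$, and put $\|y\|=\max_v|\langle v,y\rangle|$. The Hoffmann-Jørgensen inequality [20, Thm. 6.20] states that for $p\ge2$,

$$(\mathbb E\|T\|^p)^{1/p}\le Cp\Big(\mathbb E\|T\|+\big(\mathbb E\max_j\|U_j\|^p\big)^{1/p}\Big).$$

The last term is at most $C\sqrt{b+\log D+p}$, and $\mathbb E\|G\|\le C\sqrt b$. With $p=\lceil(4a+10)\log D\rceil$, Prop. 7 therefore gives

$$(\mathbb E\|T\|^p)^{1/p}\le A\sqrt b,\qquad A=\exp(C_a\sqrt{\log D}). \tag{12}$$

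First discard the values of $M$ for which $|\bar T|>D^{a+3}$. Since $\mathbb E|T|^2\le D$, their probability is at most $D^{-2a-5}$.

For a set $B$ of remaining values with positive probability, let $b(B)=\lceil1-\log\mathbb P(M\in B)\rceil$. Call $B$ *bad* if $|\mathbb E[T\mid M\in B]|>3A\sqrt{b(B)}$. Discard bad sets one at a time until none is left, and let $\mathcal G$ be what remains.

A bad set has $b(B)\le D^{2a+6}$. For a given $b$, at most $\exp(b)$ discarded sets have $b(B)=b$. Let $O_b$ be the event that $M$ lies in one of them, and apply (12) to the directions of their conditional means. By Hölder's inequality, if $\mathbb P(O_b)>0$,

$$3A\sqrt b\le\mathbb E\big[\|T\|\,\big|\,O_b\big]\le A\sqrt b\ \mathbb P(O_b)^{-1/p}.$$

Thus $\mathbb P(O_b)\le3^{-p}$. Summing over $b$ gives $\mathbb P(M\notin\mathcal G)\le2D^{-2a-4}$. As $\mathbb E|T|^4\le CD^4$, the error bound follows from Cauchy–Schwarz.

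For a unit vector $v$ and $t>0$, the set of values in $\mathcal G$ with $\langle v,\bar T\rangle>t$ is not bad. Its probability is therefore at most $\exp(2-t^2/(9A^2))$. After centering, this tail bound makes $U'$ a $CA^2$-subgaussian vector. ∎

### D. Proof of Theorems 5 and 6

Let $N=\max\{S_{\min},S^{1/(2\alpha s+1)}\}$. In view of (2), both theorems follow if we show $R(S)\ge cS^{-\eta}N^{-2\alpha s}$ for large $S$.

Fix an integer $L$, and let $J$ be the smallest power of two with $J^L\ge N$. Set

$$n=J^L,\qquad D=\lceil J^4n^\alpha\rceil,\qquad\delta^2=J^{-4}D^{-2s}.$$

We prove that $R(S)\ge c\delta^2$. This suffices for large $L$, because $\delta^2\ge c_LJ^{-4-8s}N^{-2\alpha s}$ and $J\le2S^{1/L}$.

Below, $o(1)$ refers to $J\to\infty$ with $L$ fixed, and the constants in $\lesssim$ may depend on $L$. Note that $\exp(C\sqrt{\log D})=J^{o(1)}$, that $n\le D^{2s+1}$, and that $S/n\le D^{2s}$. If $S<n$ the claim follows from (2), so we assume $S\ge n$.

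**Step 1: the network.** A *block of level $\ell$* is a complete binary tree with $J^\ell-1$ sensors. Blocks of level $0$ are empty. A block of level $\ell+1$ consists of $J$ blocks of level $\ell$ and $J-1$ further sensors.

Take $\lfloor S/n\rfloor\le D^{2s}$ blocks of level $L$. Arrange the remaining sensors, at most $2D^{2s+1}$ of them, in a path ending at the root. Attach the blocks to distinct sensors of this path.

The message leaving a block of level $\ell$ has the same law as it would in a network of $\max(J^\ell,S_{\min})$ sensors. This is where the ignorance of $S$ is used. Put

$$m_\ell=J\max(J^\ell,S_{\min})^\alpha.$$

By Definition 3 and Markov's inequality, for $f\in\mathcal B$ this message exceeds $m_\ell$ bits with probability $O(J^{-a})$, for every $a$. Replace every such overlong message by the empty string. Since $S\le J^{L(2s+1)}$, the execution changes with probability $o(1)$.

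We analyze the modified protocol with the shared seed fixed. All bounds will be uniform in the seed. A message of level $\ell$ now has at most $\exp(m_\ell)$ values.

**Step 2: the prior and the scales.** Write $\phi=(\phi_1,\dots,\phi_D)$, and let

$$f_\theta=\langle\theta,\phi\rangle,\qquad\theta\sim\mathcal N(0,\rho^2\mathrm{Id}),\qquad\rho^2=\delta^2/D.$$

Since $\mathbb E\sum_e\theta_e^2/\lambda_e\lesssim J^{-4}$, we have $f_\theta\in\mathcal B$ with probability $1-o(1)$. Given $\theta$, disjoint blocks of level $\ell$ send independent messages with a common law $p_\theta^\ell$.

Define

$$g_\ell=\min(m_\ell,J^{\ell+1}),\qquad\beta_\ell^2=J\delta^2g_\ell,\qquad r_\ell^2=J^{\ell-L-2}D^{1-2s}.$$

We claim that $J^{L-\ell}g_\ell^2\le J^2D^{2s+1}$ for $0\le\ell\le L$.

- In Theorem 5, $g_\ell\le J^{1+\alpha\ell}$, so the left side is at most $J^2\max(n,n^{2\alpha})\le J^2D^{2s+1}$.
- In Theorem 6, $n\le D^{2s}$, so the left side is at most $Jnm_\ell\le D^{2s+1}$.

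The claim and the definitions give

$$m_\ell\le D/J^3,\qquad J\beta_\ell^2\le r_\ell,\qquad r_{\ell+1}=\sqrt J\,r_\ell,\qquad\beta_L\le r_L\le1/J. \tag{13}$$

**Step 3: the invariant.** We reveal linear functionals of $\theta$ in $L$ stages, choosing each stage from the values revealed earlier. After stage $\ell$ the unrevealed part of $\theta$ is its projection $u_\ell$ on a subspace $W_\ell$, with $\dim W_\ell\ge D-\ell D/(2L)$. Given the revealed values, $u_\ell$ is centered Gaussian on $W_\ell$ with covariance $\rho^2\mathrm{Id}$.

We construct a law $q_\ell$ on the messages of level $\ell$, and a map $U_\ell$ from these messages to $W_\ell$. Both depend only on the revealed values. For some nondecreasing numbers $w_\ell=DJ^{o(1)}$, they satisfy:

**(a)** Under $q_\ell$, the vector $U_\ell$ is $w_\ell$-subgaussian, $\operatorname{Cov}U_\ell\preceq w_\ell\,\mathrm{Id}/(16J^2)$, and $\mathbb E|U_\ell|^4\le(w_\ell g_\ell)^2$.

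**(b)** With probability $1-o(1)$ over $\theta$, we have $p_\theta^\ell\ll q_\ell$ and

$$\big\|\,p_\theta^\ell/q_\ell-1-\langle u_\ell,U_\ell\rangle\,\big\|_{L^2(q_\ell)}\lesssim r_\ell.$$

For $\ell=0$, take $W_0=\mathbb R^D$, $U_0=0$ and $w_0=3\kappa^2D$.

We will use the following observation several times. Let $Y$ be a vector whose law is determined by the values revealed up to stage $\ell$, with $\mathbb E|Y|^4\le(DJ^{o(1)}g_i)^2$ for some $i\le L$. The average of $\|\langle u_\ell,Y\rangle\|_4^4$ over $u_\ell$ is at most $3\rho^4\mathbb E|Y|^4$. By Markov's inequality,

$$\|\langle u_\ell,Y\rangle\|_4\le\beta_i\quad\text{with probability }1-o(1). \tag{14}$$

**Step 4: the induction.** Assume (a) and (b) at level $\ell<L$. All bounds involving $\theta$ in this step hold with probability $1-o(1)$.

*The further sensors.* As reference law for one measurement, take its law at the revealed parameter $\theta-u_\ell$. Let $\nu$ be the noise under this law, and associate with the measurement the projection of $\nu\phi(x)$ on $W_\ell$. This vector is $\kappa^2D$-subgaussian, has covariance at most $\mathrm{Id}$, and has fourth moment at most $3\kappa^4D^2$. It therefore satisfies (a).

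Put $t=\langle u_\ell,\phi(x)\rangle$. The likelihood ratio is $\exp(t\nu-t^2/2)$. Since $t^2\le\kappa^2D|u_\ell|^2$ and $D\delta^2\le J^{-4}$, we have $\sup_x|t|\le1$. By (14),

$$\|\exp(t\nu-t^2/2)-1-t\nu\|_2^2=\mathbb E_x\big[\exp(t^2)-1-t^2\big]\le\mathbb E_xt^4\le\beta_0^4\le r_\ell^2.$$

So the measurement also satisfies (b).

*The product of the inputs.* A block of level $\ell+1$ has $2J-1$ independent inputs, namely $J$ messages and $J-1$ measurements. Give them the product of their reference laws, and let $T$ be the sum of their vectors.

Their likelihood ratios have the form $1+\zeta_j+\xi_j$, where $\sum_j\zeta_j=\langle u_\ell,T\rangle$. Both $\zeta_j$ and $\xi_j$ are centered, with $\|\zeta_j\|_2\le\beta_\ell$ and $\|\xi_j\|_2\lesssim r_\ell$. By (13),

$$v:=\sum_j\|\zeta_j+\xi_j\|_2^2\lesssim J\beta_\ell^2+Jr_\ell^2\lesssim r_{\ell+1}.$$

The terms of the expanded product are orthogonal, so

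$$\Big\|\prod_j(1+\zeta_j+\xi_j)-1-\langle u_\ell,T\rangle\Big\|_2^2\le\sum_j\|\xi_j\|_2^2+\exp(v)-1-v\lesssim r_{\ell+1}^2.$$

*The outgoing message.* Let $M$ be the outgoing message, and $q'$ its law under the reference inputs. The map from the inputs to $M$ does not depend on $\theta$. Hence $p_\theta^{\ell+1}/q'$ is the conditional mean, given $M$, of the product above.

By (a), Lemma 10 applies to the $2J-1$ input vectors divided by $\sqrt{w_\ell}$. We take $a$ so large that its error is negligible compared with $r_{\ell+1}$. To ensure measurability, we take the first suitable set $\mathcal G$ in a fixed order. We obtain a $w'$-subgaussian vector $U'=U'(M)\in W_\ell$, with $w_\ell\le w'=DJ^{o(1)}$, such that

$$p_\theta^{\ell+1}/q'=1+\langle u_\ell,U'\rangle+\xi,\qquad\|\xi\|_{L^2(q')}\lesssim r_{\ell+1}. \tag{15}$$

We bound the fourth moment of $U'$ in two ways. First,

$$\mathbb E|U'|^4\lesssim\mathbb E|T|^4\lesssim(Jw_\ell g_\ell)^2.$$

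Second, subgaussianity applied to a single atom gives $|U'(M)|^2\le-2w'\log q'(M)$, while $\mathbb P(-\log q'(M)>m_{\ell+1}+h)\le\exp(-h)$ for $h>0$. Thus $\mathbb E|U'|^4\lesssim(w'm_{\ell+1})^2$. Together these give

$$\mathbb E|U'|^4\lesssim(w'g_{\ell+1})^2. \tag{16}$$

*Revealing the favored directions.* Reveal the components of $u_\ell$ along the top $\lfloor D/(2L)\rfloor$ eigenvectors of $\operatorname{Cov}U'$ in $W_\ell$. Let $W_{\ell+1}$ be their orthogonal complement in $W_\ell$. By (13) and (16), the covariance of $U'$ on $W_{\ell+1}$ has norm at most

$$2L\,\mathbb E|U'|^2/D\lesssim w'/J^3. \tag{17}$$

Let $Z_1=\langle u_\ell-u_{\ell+1},U'\rangle$ and $Z_2=\langle u_{\ell+1},U'\rangle$. By (14), both have $L^4(q')$ norm at most $\beta:=\beta_{\ell+1}$.

Let $Z^\circ$ be $Z_1$ clipped to $[-1/4,1/4]$ and then centered under $q'$. It depends only on the message and the revealed values, and $|Z^\circ|\le1/2$ always. Also $\|Z^\circ\|_4\le2\beta$. The inequality $(|z|-1/4)_+\le z^2$ gives $\|Z_1-Z^\circ\|_2\le\beta^2$.

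Define $q_{\ell+1}=(1+Z^\circ)q'$. Let $U_{\ell+1}$ be the projection of $U'$ on $W_{\ell+1}$, centered under $q_{\ell+1}$. Since $q_{\ell+1}\le\frac32q'$, tails and moments grow by at most constant factors. By (16) and (17), (a) holds with $w_{\ell+1}=Cw'$ for large $J$.

For (b), equation (15) gives

$$\frac{p_\theta^{\ell+1}}{q_{\ell+1}}-1-Z_2=\frac{\xi+Z_1-Z^\circ-Z^\circ Z_2}{1+Z^\circ}.$$

The right side has $L^2(q_{\ell+1})$ norm $\lesssim r_{\ell+1}+\beta^2\lesssim r_{\ell+1}$. Centering $Z_2$ under $q_{\ell+1}$ changes it by $|\mathbb E_{q'}Z^\circ Z_2|\le2\beta^2$. This proves (b) at level $\ell+1$.

**Step 5: the risk.** Give the root the messages of all blocks of level $L$, and all measurements on the path. Call $\theta$ *good* if (b) holds at level $L$ and $\|\langle u_L,U_L\rangle\|_2\le\beta_L$. This has probability $1-o(1)$.

Consider two joint laws for $\theta$ and these data, both with the prior of Step 2.

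- Under $\mathbb Q$, the messages are drawn independently from $q_L$, and the measurements are drawn at the parameter $\theta-u_L$.
- Under $\mathbb P'$, the data have their true law when $\theta$ is good, and their law under $\mathbb Q$ otherwise.

For good $\theta$, each message contributes at most $\chi^2(p_\theta^L\,\|\,q_L)\lesssim r_L^2$ to the relative entropy. Each measurement contributes $|u_L|^2/2$. Therefore

$$\mathrm{KL}(\mathbb P'\,\|\,\mathbb Q)\lesssim D^{2s}r_L^2+D^{2s+1}\delta^2\lesssim D/J^2.$$

Let $\mathcal A$ be the event $\|\hat f-f_\theta\|_2^2\le\delta^2/8$. Under $\mathbb Q$, given the revealed values and the data, $u_L$ is still Gaussian with covariance $\rho^2\mathrm{Id}$ in dimension at least $D/2$. A Gaussian measure gives no ball more mass than the centered ball of the same radius. Hence

$$\mathbb Q(\mathcal A)\le\mathbb P\big(\chi^2_{\lceil D/2\rceil}\le D/8\big)\le\exp(-cD).$$

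The data processing inequality for relative entropy now gives

$$\mathbb P'(\mathcal A)\le\frac{\mathrm{KL}(\mathbb P'\,\|\,\mathbb Q)+\log2}{cD}=o(1).$$

The true probability of $\mathcal A$ is thus $o(1)$, uniformly in the seed. With probability $1-o(1)$, then, $f_\theta$ lies in $\mathcal B$, the modified and original executions coincide, and the squared error exceeds $\delta^2/8$. It follows that $R(S)\ge\delta^2/16$ for large $S$. ∎
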